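# Optimal Latency–Participation Trade-off for Federated Learning in Distributed Industrial IoT Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the federated learning (FL) framework of Deng et al., a base station selects $J$ of $M$ gateways in each round. It minimizes the average latency subject to a participation rate for every gateway. Their scheduler has latency gap $O(M/V)$, while its bound on the number of missed participations in $T$ rounds is $O(\sqrt{(M+V)T})$ in expectation. We determine the optimal trade-off when every selection is feasible and has finite mean latency. Let $\Delta$ bound the mean excess latency of a fixed selection, and let $\kappa=1+(J/M)\ln(2M)$. We give a scheduler that keeps each gateway's deficit below a prescribed tolerance, at all times and on every sample path. Its long-run latency gap is $O(\kappa\Delta/B)$, where $B$ is the *average* tolerance. It needs neither the state distribution nor a Slater condition. For tolerances that scale with the rates, the latency bound holds at every horizon. We also prove a matching converse: for all $M\ge2J$, the best worst-case gap is $\Theta(\Delta\min\{1,\kappa/B\})$. In particular, its order is independent of the network size when $M\ge J\ln M$.

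## I. Introduction

A synchronous FL round lasts as long as its slowest participant. A base station (BS) that observes the channels can shorten training by avoiding slow gateways, but their data are then underrepresented. Deng et al. [1] address this conflict in an Industrial IoT network with partitioned neural networks. They assign a participation rate $\Gamma_m$ to each gateway and enforce it with a drift-plus-penalty scheduler, DDSRA. Their main performance result [1, Theorem 2] is an $[O(1/V),O(\sqrt V)]$ trade-off between latency and participation. It allows a gateway's deficit to grow like $\sqrt T$, and its latency bound is linear in $M$.

Standard refinements do not remove these losses. Under a Slater condition, drift-plus-penalty has mean queue length $O(V)$ [2]. However, the rates of [1] sum to exactly $J$ unless one is clipped at $1$, so that condition fails. Neely [3] replaces it by the existence of a Lagrange multiplier and obtains an expected violation of $O(V+\sqrt T)$. Analyses based on the geometry of the dual function [4], [5] give small buffers at the price of dropped packets. Virtual queues also underlie the fair selection rules of [6], [7]. For online convex optimization with stochastic constraints and no Slater condition, Yu, Lee and Lee [8] obtain $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ violation.

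Guarantees on every sample path are known in related settings. Chairman assignment [9] and proportionate-fair scheduling [10] keep deficits below one but ignore costs. Patil et al. [11] add forced selections to a bandit algorithm, with one arm per round and all quotas below $1/M$. Allocation with replenishable budgets [12] uses a void action that is safe for every constraint, and our problem has no such action. Online thinning [13], [14] controls discrepancy by discarding samples. In [14], the bound on the discarding probability scales with the $\ell_1$ norm of the increment, which here can be of order $J$.

Our contributions are as follows.

1. We give a scheduler whose deficits are bounded deterministically, independently of $T$. For uniform rates $J/M$ and a latency gap $\varepsilon$, the deficit bound falls from $O(\sqrt{TM\Delta/\varepsilon})$ to $O(\kappa\Delta/\varepsilon)$.
2. We show that gateway-specific tolerances enter the long-run latency bound only through their average.
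3. We prove that no causal scheduler improves the joint dependence on $B$, $M$ and $J$ by more than an absolute constant when $M\ge 2J$. We know of no earlier result that determines this dependence.

We use the drift-plus-penalty argument of [2], the forced selections of [11], and the balanced schedules of [9], [10]. Exponential potentials are also classical [15]–[17]. The new element is a pairing of an exponential potential for deficits with a quadratic potential for surpluses, weighted by $1/\Gamma_m$. With this pairing, every forced round pays for its own latency, even when the rates leave no slack.

Section II recalls the earlier guarantee and two tools. Section III states the model, Section IV presents the scheduler, and Section V gives the main results. Section VI concludes, and the proofs are in the appendices.

## II. Preliminaries

### A. The DDSRA Guarantee

Let $\mathbb 1_m^t$ indicate that gateway $m$ is selected in round $t$. Its *deficit* after $T$ rounds is
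$$d_m(T)=\Gamma_mT-\sum_{t=0}^{T-1}\mathbb 1_m^t .$$
DDSRA keeps queues $Q_m(t+1)=(Q_m(t)+\Gamma_m-\mathbb 1_m^t)_+$. In each round it minimizes
$$V\tau(t)-\sum_mQ_m(t)\mathbb 1_m^t, \tag{1}$$
where $\tau(t)$ is the latency. Let $H=\frac12\sum_m(1+\Gamma_m)$, let $\varphi^{\rm opt}$ be the optimal average latency, and let $\tau^{\min}$ be a lower bound on the latency. With empty initial queues, [1, Theorem 2] and its proof give
$$\frac1T\sum_{t<T}\mathbb E\tau(t)-\varphi^{\rm opt}\le\frac HV,\qquad
\mathbb E\,d_m(T)\le O\Big(\sqrt{T\big(H+V(\varphi^{\rm opt}-\tau^{\min})\big)}\Big). \tag{2}$$

### B. Balanced Schedules

The next fact is known [10]. Appendix A includes a short proof for real rates.

**Lemma 1.** Let $\mathcal I$ be finite, and let $\Gamma\in[0,1]^{\mathcal I}$ have integer sum $J$. There are $J$-subsets $\pi_1,\pi_2,\dots$ of $\mathcal I$ such that, for all $m$ and $n$,
$$\big|n\Gamma_m-\#\{j\le n:m\in\pi_j\}\big|<1 .$$

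### C. Negative Association

We use three facts from [18]. The membership indicators of a uniformly random subset of fixed size are negatively associated (NA). A union of independent NA families is NA. If increasing events depend on disjoint parts of an NA family, the probability that all occur is at most the product of their probabilities.

## III. System Model

### A. System Overview

Let $\mathcal M=\{1,\dots,M\}$ and $1\le J\le M$. The states $\omega_0,\omega_1,\dots$ collect the channel gains, interference and energy arrivals, and are i.i.d. The BS observes $\omega_t$ and then selects a $J$-subset $S_t\subseteq\mathcal M$.

As in [1], let $\Lambda_{m,j}(\omega)\ge0$ be the latency of gateway $m$ on channel $j$, after optimizing its partition points, transmit power and computation frequencies. The latency of a selection is
$$\tau(S,\omega)=\min_{\sigma}\max_{m\in S}\Lambda_{m,\sigma(m)}(\omega),$$
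where $\sigma$ ranges over bijections from $S$ to the channels. We write $\tau(t)=\tau(S_t,\omega_t)$. Our upper bounds do not use this particular form of $\tau$.

### B. Problem Formulation

The rates satisfy $0<\Gamma_m<1$ and $\sum_m\Gamma_m\le J$. A gateway of rate $1$ can be selected in every round and removed, which reduces $M$ and $J$ by one. We call the rates *tight* if they sum to $J$.

The benchmark $\varphi^{\rm opt}$ is the infimum of $\mathbb E\tau(S^*,\omega)$ over randomized rules $S^*$ that depend only on $\omega$ and satisfy $\Pr(m\in S^*)\ge\Gamma_m$ for all $m$. This is the long-run optimum used in [1]; see [3, Section II-D].

**Assumption 1.** Every $J$-subset $S$ is feasible in every state and has finite mean latency. The BS knows a number $\Delta>0$ such that
$$\mathbb E\tau(S,\omega)\le\varphi^{\rm opt}+\Delta\quad\text{for every fixed }S.$$

Latencies may be unbounded. If they lie in an interval, its length is a valid $\Delta$.

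The bound (2) does not require Assumption 1, but some feasibility assumption is needed to remove its factor $\sqrt T$. Take $M=2$, $J=1$ and $\Gamma_1=\Gamma_2=1/2$, and let a fair coin determine the only feasible gateway in each round. The deficit is then a random walk under every policy. A model with energy outages, such as the one simulated in [1], satisfies Assumption 1 if a failed round is charged a timeout. In that case $\mathbb 1_m^t$ counts selections rather than successful uploads.

## IV. Scheduling with Bounded Participation Deficits

### A. Problem Transformation

We first make the rates tight. Let $s=J-\sum_{m\in\mathcal M}\Gamma_m$. If $s=0$, set $\mathcal I=\mathcal M$. Otherwise, form $\mathcal I$ by adding $J$ *dummy* indices of rate $s/J$ each. In both cases,
$$M':=|\mathcal I|\in[M,2M],\qquad \sum_{m\in\mathcal I}\Gamma_m=J.$$

An *action* is a pair $(S,x)$, where $S$ is a $J$-subset of $\mathcal M$ and $x\in[0,1]^{\mathcal I}$ records which selections are credited. For a gateway, $x_m\in\{0,1\}$ and $x_m\le\mathbb 1\{m\in S\}$. Each dummy has coordinate $(J-\sum_{m\in\mathcal M}x_m)/J$. If there are no dummies, all of $S$ must be credited. Thus $\sum_{m\in\mathcal I}x_m=J$ for every action.

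Choose tolerances $B_m\ge3$ for $m\in\mathcal I$, with a common value on the dummies, such that
$$B:=\frac1{M'}\sum_{m\in\mathcal I}B_m\ge28\kappa,\qquad \kappa:=1+\frac JM\ln(2M). \tag{3}$$
Define
$$p=\frac{4J\ln(2M)}{MB}\le1,\qquad W_m=\frac{\Gamma_m\ln(2M)}p,\qquad b_m=B_m-6-W_m .$$
Since $\sum_{m\in\mathcal I}W_m=MB/4$ and $B\ge28$,
$$\sum_{m\in\mathcal I}(b_m-1)=M'(B-7)-\frac{MB}4\ge\frac{M'B}2. \tag{4}$$
Individual thresholds $b_m$ may be negative.

For $m\in\mathcal I$, the *surplus potential* is
$$\psi_m(z)=\frac{(b_m-z)_+^2}{M'B\,\Gamma_m}.$$
For $m\in\mathcal M$, put $a_m=p/\Gamma_m$, $q_m=a_m(1-\Gamma_m)$ and $h_m=b_m+3$. The *deficit potential* and the *alarm function* are
$$f_m(z)=\frac{e^{a_m(z-h_m)_+}-1-a_m(z-h_m)_+}{Mq_m},\qquad
g_m(z)=\frac{1-e^{-q_m}}{Mq_m}\,e^{a_m(z-h_m)} .$$

The scheduler keeps counters $D_m(t)$ for $m\in\mathcal I$ and $X_m(t)$ for $m\in\mathcal M$, all initially zero.

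**Definition 1.** The Lyapunov function is
$$\Xi(t)=\sum_{m\in\mathcal I}\psi_m(D_m(t))+\sum_{m\in\mathcal M}f_m(X_m(t)).$$
With $U_m[F](z)=F(z+\Gamma_m)-F(z+\Gamma_m-1)$, the scheduling weights are
$$u_m(t)=U_m[\psi_m](D_m(t))+U_m[f_m](X_m(t)),$$
where the second term is omitted for dummies.

### B. The Scheduler

**Algorithm 1.** Fix the schedule of Lemma 1 on $\mathcal I$ and a deterministic tie-breaking rule. In round $t$, let $\mathcal U=\{m\in\mathcal M:X_m(t)>b_m+2\}$ be the set of *urgent* gateways. Apply the first rule whose condition holds.

1. *Regular round*, if $\sum_{m\in\mathcal M}g_m(X_m(t))<2$. Choose an action minimizing
$$\tau(S,\omega_t)-\Delta\langle u(t),x\rangle. \tag{5}$$
2. *Service round*, if $|\mathcal U|\le J$. Let $\mathcal Z$ consist of the $J-|\mathcal U|$ indices of largest weight in $\mathcal I\setminus\mathcal U$. Credit exactly the gateways in $\mathcal U\cup\mathcal Z$. Complete them to a $J$-subset $S$ with the lowest-numbered remaining gateways.
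3. *Rotation round*, if $|\mathcal U|>J$. If this is the $j$-th rotation round, take the lexicographically first $J$-subset $S$ with $\pi_j\cap\mathcal U\subseteq S\subseteq\mathcal U$. Credit all of $S$.

Then update
$$D_m(t+1)=D_m(t)+\Gamma_m-x_m,\qquad
X_m(t+1)=X_m(t)-x_m+\begin{cases}\mathbb 1\{m\in\pi_j\}&\text{in a rotation round},\\ \Gamma_m&\text{otherwise.}\end{cases}$$

We call service and rotation rounds *forced*. Their selections do not depend on $\omega_t$. The next lemma, proved in Appendix B, shows that each forced round lowers $\Xi$ by almost one unit.

**Lemma 2.** On every sample path,
$$\Xi(t+1)-\Xi(t)\le\begin{cases}\langle u(t),\Gamma-x\rangle+22\kappa/B&\text{in a regular round},\\ -1+1/B&\text{in a forced round.}\end{cases}$$

### C. Complexity

By symmetry, all dummies have the same weight $u_0(t)$. For fixed $S$, the largest value of $\langle u(t),x\rangle$ is $\sum_{m\in S}\max\{u_m(t),u_0(t)\}$, with $u_0=-\infty$ if there are no dummies. Hence (5) is the per-round problem (1), with these weights and $V=1/\Delta$. Adding a common constant makes the weights nonnegative without changing the minimizer.

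A forced round needs at most a sort, followed by resource allocation for one fixed set. The sets $\pi_j$ for any finite horizon can be computed in advance by linear programming.

## V. Performance Analysis

### A. Achievable Trade-off

Let $v$ be the minimum of the numbers $\Gamma_m$ for $m\in\mathcal I$ and $1-\Gamma_m$ for $m\in\mathcal M$.

**Theorem 1.** Under Assumption 1 and (3), Algorithm 1 has the following properties for every $T\ge1$. For every gateway $m$ and every state sequence,
$$\frac1T\sum_{t<T}\mathbb 1_m^t>\Gamma_m-\frac{B_m}T. \tag{6}$$
Moreover,
$$\frac1T\sum_{t<T}\mathbb E\tau(t)-\varphi^{\rm opt}\le\frac{22\kappa\Delta}B+\frac{3MB\Delta}{vT}. \tag{7}$$
The last term of (7) can be omitted if
$$B_m=6+(B-6)\frac{M'\Gamma_m}{J}\quad\text{for all }m\in\mathcal I. \tag{8}$$

*Proof.* The proof is in Appendix C. ∎

Taking $B=28\kappa\Delta/\varepsilon$ in (8) gives a direct counterpart of (2).

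**Corollary 1.** For any rates and any $0<\varepsilon\le\Delta$, Algorithm 1 can be tuned so that its latency gap is at most $\varepsilon$ at every horizon and, on every sample path,
$$d_m(T)<6+\frac{28\kappa\Delta}{\varepsilon}\cdot\frac{M'\Gamma_m}J\quad\text{for all }m\in\mathcal M\text{ and all }T.$$

To compare the two results, suppose the latencies lie in an interval of length $\Delta$. A gap of $\varepsilon$ in (2) requires $V=H/\varepsilon$. The resulting bound on the expected rate shortfall $\mathbb E\,d_m(T)/T$ is $O(\delta)$, where $\delta=\sqrt{M\Delta/(\varepsilon T)}$. Since $\kappa\le2J$, Corollary 1 bounds the shortfall by $O(\delta^2)$ on every path. For uniform tight rates the bound is $O(\delta^2\kappa/M)$.

DDSRA with this tuning does incur a deficit linear in $M$. Suppose $M>J$ and one gateway is always slower than all the others by $\Delta$. Rule (1) does not select it until its deficit reaches $V\Delta\ge M\Delta/(2\varepsilon)$.

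If the rates are not tight, the dummy tolerance is a free parameter. We can then keep $B_m=3$ at every gateway and make $B$ arbitrarily large, so that the long-run gap is arbitrarily small. The long-run trade-off therefore concerns tight rates.

### B. Optimality

A policy is *causal* if $S_t$ depends only on $\omega_0,\dots,\omega_t$ and independent randomness. It may know the state distribution.

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Let $M\ge2J$ and $\Delta>0$, and let $B_1,\dots,B_M\ge0$ have average $B\ge1$. Then there are tight rates and an i.i.d. system satisfying Assumption 1 in which every causal policy with $d_m(t)\le B_m$ almost surely for all $m,t$ obeys
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\tau(t)-\varphi^{\rm opt}\ge c\,\Delta\min\Big\{1,\frac\kappa B\Big\}.$$
If $B\ge\ln M$, the rates can be taken to be uniform.

*Proof.* The proof is in Appendix D. ∎

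**Corollary 2.** Let $M\ge2J$, and let the tolerances $B_m\ge3$ have average $B$. In the worst case over tight rates and systems satisfying Assumption 1, the best long-run latency gap of a causal policy that respects the tolerances is
$$\Theta\!\left(\Delta\min\Big\{1,\ \frac{1+(J/M)\ln(2M)}{B}\Big\}\right),$$
with absolute implied constants.

*Proof.* Theorem 2 gives the lower bound. If $B\ge28\kappa$, Theorem 1 gives the upper bound. Otherwise, follow the schedule of Lemma 1. Its deficits are below one, and its gap is at most $\Delta$. ∎

## VI. Conclusion

Participation rates can be enforced with deficits that never grow, even when the rates use all available channels. For $M\ge2J$, the worst-case latency cost has order $\Delta\min\{1,\kappa/B\}$.

We have not optimized the constants or carried out experiments. The upper bound also holds for $J>M/2$, where we do not claim sharpness. The converse uses states that are correlated across gateways, and independent gateways may permit a smaller gap.

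## Appendix A: Proof of Lemma 1

Fix $n$. Consider the arrays $z\in[0,1]^{\{1,\dots,n\}\times\mathcal I}$ satisfying
$$\sum_mz_{j,m}=J\quad(j\le n),\qquad \lfloor i\Gamma_m\rfloor\le\sum_{j\le i}z_{j,m}\le\lceil i\Gamma_m\rceil\quad(i\le n,\ m\in\mathcal I).$$
The array $z_{j,m}=\Gamma_m$ is feasible. The rows form one laminar family of index sets, and the column prefixes form another. The incidence matrix of a union of two laminar families is totally unimodular [19]. The polytope therefore has an integral vertex, which is a valid schedule of length $n$. Prefixes of valid schedules are valid, so König's lemma gives an infinite one. ∎

## Appendix B: Proof of Lemma 2

We begin with one-dimensional estimates. Fix $m$ and suppress it from the notation. Define
$$r[F](z)=(1-\Gamma)F(z+\Gamma)+\Gamma F(z+\Gamma-1)-F(z).$$
This is linear in $F$, and it is nonnegative when $F$ is convex.

**Lemma 3.** The following hold for all real $z$.

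1. If $F$ is convex and $x\in[0,1]$, then $F(z+\Gamma-x)-F(z)\le U[F](z)(\Gamma-x)+r[F](z)$.
2. $r[\psi](z)\le1/(M'B)$.
3. $r[f](z)\le ep\,g(z)$.
4. $f(z)-f(z+\Gamma-1)\ge g(z)-1/M$.
5. $g(z)\ge e^{a(z-h-1)}/M$. If $z\le h$, then $g(z)\le1/M$.

*Proof.* For part 1, convexity gives
$$F(z+\Gamma-x)\le(1-x)F(z+\Gamma)+xF(z+\Gamma-1),$$
and the right side equals $F(z)+U[F](z)(\Gamma-x)+r[F](z)$.

For part 2, $\psi'$ is Lipschitz with constant $2/(M'B\Gamma)$. The random increment defining $r$ has mean zero and variance $\Gamma(1-\Gamma)$. Hence $r[\psi]\le(1-\Gamma)/(M'B)$.

For parts 3 and 4, let $G(z)=e^{a(z-h)}/(Mq)$, so that
$$g(z)=G(z)-G(z+\Gamma-1)=(1-e^{-q})G(z).$$
The function $G-f$ equals $G$ on $(-\infty,h]$ and follows the tangent at $h$ afterwards. It is therefore convex, with slope at most $a/(Mq)=1/(M(1-\Gamma))$. The slope bound gives part 4, and convexity gives $r[f]\le r[G]$.

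Since $a\Gamma=p$ and $(1-\Gamma)p=\Gamma q$,
$$\frac{r[G](z)}{G(z)}=(1-\Gamma)(e^p-1-p)+\Gamma(e^{-q}-1+q).$$
As $p\le1$, the first term is at most $(e-2)(1-\Gamma)p^2\le(e-2)p\min\{1,q\}$. The second is at most $\Gamma q\min\{1,q\}\le p\min\{1,q\}$. Part 3 now follows from $1-e^{-q}\ge(1-1/e)\min\{1,q\}$.

Part 5 follows from $e^{-a}\le e^{-q}\le(1-e^{-q})/q\le1$. ∎

We turn to Lemma 2. The updates give
$$\sum_{m\in\mathcal I}D_m(t)=0,\qquad |D_m(t)-X_m(t)|<1\quad(m\in\mathcal M). \tag{9}$$
For the second claim, after $n$ rotation rounds the difference $D_m-X_m$ equals $n\Gamma_m-\#\{j\le n:m\in\pi_j\}$, so Lemma 1 applies.

*Regular rounds.* Sum parts 1–3 of Lemma 3 and use $\sum_mg_m(X_m(t))<2$. This gives
$$\Xi(t+1)-\Xi(t)\le\langle u(t),\Gamma-x\rangle+\frac1B+2ep.$$
The last two terms sum to $(1+8e(\kappa-1))/B\le22\kappa/B$.

*Facts about forced rounds.* Two observations separate the potentials.

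- (F1) If $m\in\mathcal U$, then $D_m(t)>b_m+1$ by (9). Thus $\psi_m$ is zero before and after the round, and $U_m[\psi_m](D_m(t))=0$.
- (F2) If $m\in\mathcal M\setminus\mathcal U$, then $X_m(t)\le h_m-1$ and $X_m(t+1)\le h_m$. Thus $f_m$ is zero before and after the round, and $U_m[f_m](X_m(t))=0$.

In particular, $u_m(t)=U_m[\psi_m](D_m(t))\le0$ for all $m\in\mathcal I\setminus\mathcal U$.

*Service rounds.* Every urgent gateway is credited. By (F2) and parts 4 and 5 of Lemma 3, the total deficit potential falls by at least
$$\sum_{m\in\mathcal U}\Big(g_m(X_m(t))-\frac1M\Big)\ge\sum_{m\in\mathcal M}\Big(g_m(X_m(t))-\frac1M\Big)\ge1 .$$

For the surplus potential, set
$$\alpha=\frac{J-|\mathcal U|}{J-\sum_{m\in\mathcal U}\Gamma_m}\in[0,1].$$
The denominator is positive because $|\mathcal U|\le J$ and every rate is below one. The vector $(\alpha\Gamma_m)_{m\in\mathcal I\setminus\mathcal U}$ has entries in $[0,1]$ and sum $|\mathcal Z|$. Since $\mathcal Z$ contains the largest weights and the dummies have equal weights,
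$$\sum_{m\notin\mathcal U}u_mx_m=\sum_{m\in\mathcal Z}u_m\ge\alpha\sum_{m\notin\mathcal U}u_m\Gamma_m\ge\sum_{m\notin\mathcal U}u_m\Gamma_m.$$
The last step uses $u_m\le0$. By (F1) and parts 1 and 2 of Lemma 3, the total surplus potential rises by at most $1/B$. Hence $\Xi(t+1)-\Xi(t)\le-1+1/B$.

*Rotation rounds.* Since $S\supseteq\pi_j\cap\mathcal U$, no urgent counter $X_m$ increases. By (F2), the total deficit potential does not increase.

Every $m\in\mathcal I\setminus\mathcal U$ has $x_m=0$. Convexity gives
$$\psi_m(D_m(t+1))-\psi_m(D_m(t))\le\Gamma_m\psi_m'(D_m(t)+\Gamma_m)\le-\frac{2(b_m-1-D_m(t))}{M'B}.$$
The same final bound holds for $m\in\mathcal U$, because (F1) makes the change zero and the bound positive. Summing over $\mathcal I$ and using (9) and (4),
$$\Xi(t+1)-\Xi(t)\le-\frac2{M'B}\sum_{m\in\mathcal I}(b_m-1)\le-1 .$$
This proves Lemma 2. ∎

## Appendix C: Proof of Theorem 1

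*Participation.* We show by induction that $X_m(t)\le B_m-1$ for every gateway. This holds at $t=0$.

In a regular round, $g_m(X_m(t))<2$. Part 5 of Lemma 3 gives
$$X_m(t)<h_m+1+\frac{\ln(2M)}{a_m}=b_m+4+W_m=B_m-2,$$
so $X_m(t+1)<B_m-1$. In a forced round, $X_m$ does not increase for an urgent gateway. For any other gateway it ends at or below $h_m<B_m-1$. This completes the induction.

Only selected gateways are credited. Hence $d_m(T)\le D_m(T)<X_m(T)+1\le B_m$, which is (6).

*Latency.* Let $\mathcal F_t$ be generated by $\omega_0,\dots,\omega_{t-1}$. The type of round $t$ and the weights $u(t)$ are $\mathcal F_t$-measurable, and so is $S_t$ in a forced round. The counters have absolute value at most $t$, so all expectations below are finite. We claim that
$$\mathbb E\big[\tau(t)+\Delta\cdot(\Xi(t+1)-\Xi(t))\mid\mathcal F_t\big]\le\varphi^{\rm opt}+\frac{22\kappa\Delta}B. \tag{10}$$

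In a forced round, Assumption 1 and Lemma 2 bound the left side by
$$\varphi^{\rm opt}+\Delta+\Delta(-1+1/B)=\varphi^{\rm opt}+\Delta/B.$$

For a regular round, take any rule $S^*$ admissible in the definition of $\varphi^{\rm opt}$, and let $y_m=\Pr(m\in S^*)\ge\Gamma_m$. Credit each selected gateway with probability $\Gamma_m/y_m$, using fresh randomness. If the rates are tight, then $y=\Gamma$ and every selection is credited. The resulting action $(S^*,x^*)$ is independent of $\mathcal F_t$. It satisfies $\mathbb Ex_m^*=\Gamma_m$ for all $m\in\mathcal I$, including the dummies. Since the algorithm minimizes (5),
$$\mathbb E\big[\tau(t)+\Delta\langle u(t),\Gamma-x\rangle\mid\mathcal F_t\big]\le\mathbb E\tau(S^*,\omega).$$
Taking the infimum over $S^*$ and applying Lemma 2 proves (10).

Summing (10) over $t<T$ yields
$$\frac1T\sum_{t<T}\mathbb E\tau(t)-\varphi^{\rm opt}\le\frac{22\kappa\Delta}B+\frac\Delta T\big(\Xi(0)-\mathbb E\,\Xi(T)\big). \tag{11}$$

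*The initial term.* Since $(b_m)_+\le B_m\le M'B$,
$$\sum_{m\in\mathcal I}\psi_m(0)\le\frac1v\sum_{m\in\mathcal I}B_m\le\frac{2MB}v.$$
Since $B_m\ge3$, we have $-h_m\le W_m$, and so $f_m(0)\le e^{a_mW_m}/(Mq_m)=2/q_m$. Therefore
$$\sum_{m\in\mathcal M}f_m(0)\le\frac{2J}{pv}=\frac{MB}{2v\ln(2M)}\le\frac{MB}v .$$
As $\Xi(T)\ge0$, (11) gives (7).

Under (8), $b_m=\beta\Gamma_m$ with $\beta=((B-6)M'-MB/4)/J>0$. Thus every $f_m(0)$ is zero, and $\psi_m'(0)=-2\beta/(M'B)$ is the same for all $m$. Convexity and (9) give
$$\Xi(T)\ge\sum_{m\in\mathcal I}\psi_m(0)-\frac{2\beta}{M'B}\sum_{m\in\mathcal I}D_m(T)=\Xi(0).$$
The last term of (11) is then nonpositive. ∎

## Appendix D: Proof of Theorem 2

Let the state be an i.i.d. random $J$-subset $A_t$ of fast gateways. Set $\Gamma_m=\Pr(m\in A_t)$ and, for a constant $\tau_0>0$,
$$\Lambda_{m,j}=\tau_0+\Delta\,\mathbb 1\{m\notin A_t\}.$$
The rates are tight, and $\tau(t)=\tau_0+\Delta\mathbb 1\{S_t\ne A_t\}$. Selecting $A_t$ shows that $\varphi^{\rm opt}=\tau_0$, so Assumption 1 holds. It suffices to bound from below
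$$\rho=\liminf_{T\to\infty}\frac1T\sum_{t<T}\Pr(S_t\ne A_t).$$

Write $\gamma=J/M\le1/2$. We use two laws for $A_t$.

- *Uniform law.* The set $A_t$ is a uniformly random $J$-subset, so all rates equal $\gamma$.
- *Paired law.* Split $\mathcal M$ into $J-1$ pairs and one group of size $M-2J+2$. The set $A_t$ contains one independent uniform member of each part.

Under either law, the indicators $\mathbb 1\{m\in A_t\}$ over any finite set of rounds are NA.

Fix a window of rounds $t,\dots,t+n-1$. Let $R$ count its rounds with $S_i\ne A_i$, and let $\xi_m=\sum_i(\Gamma_m-\mathbb 1\{m\in A_i\})$, summed over the window. Then
$$d_m(t+n)-d_m(t)=\xi_m+\sum_i\big(\mathbb 1\{m\in A_i\}-\mathbb 1\{m\in S_i\}\big). \tag{12}$$
A lower bound on $\mathbb ER/n$ valid for every $t$ is also a lower bound on $\rho$.

The first estimate is the familiar cost of confining a random walk.

**Lemma 4.** Under the uniform law, $\rho\ge2/(513B)$.

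*Proof.* The deficits sum to zero, so $\|d(t)\|_1=2\sum_m(d_m(t))_+\le2MB$ at all times. By (12),
$$\|\xi\|_1\le4MB+2JR.$$
Take $n=\lceil512B^2/\gamma\rceil\le513B^2/\gamma$. Each $-\xi_m$ is a centered binomial variable with variance $\sigma^2=n\gamma(1-\gamma)\ge256B^2$. Its fourth moment is at most $3\sigma^4+\sigma^2\le4\sigma^4$. Hölder's inequality gives
$$\mathbb E|\xi_m|\ge\frac{(\mathbb E\xi_m^2)^{3/2}}{(\mathbb E\xi_m^4)^{1/2}}\ge\frac\sigma2\ge8B.$$
Thus $\mathbb ER\ge2B/\gamma$, and dividing by $n$ proves the claim. ∎

The second estimate uses causality to obtain the logarithm.

**Lemma 5.** Under either law, suppose $k$ gateways have a common rate $\theta\le1/2$, and $\ell:=\ln k\ge64$. Then
$$\rho\ge\frac\theta{544}\min\Big\{1,\frac{k\ln k}{MB}\Big\}.$$

*Proof.* Set
$$\zeta=\max\Big\{\frac{4MB}k,\frac\ell{16}\Big\},\qquad n=\Big\lceil\frac{32\zeta^2}{\theta\ell}\Big\rceil,\qquad\mu=n\theta .$$
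From $\zeta\ge\ell/16\ge4$ we obtain
$$2\zeta\le\frac{32\zeta^2}\ell\le\mu\le\zeta^2,\qquad n\le\frac{34\zeta^2}{\theta\ell}. \tag{13}$$

We first bound $\eta:=\Pr(\xi_m\ge\zeta)$ for a gateway of rate $\theta$. Consider $n$ independent Bernoulli trials with the smaller mean $\theta'=\theta-2\zeta/n\ge0$. Their sum has mean $\mu-2\zeta$ and variance at most $\zeta^2$. By Cantelli's inequality, it is at most $\mu-\zeta$ with probability at least $1/2$. The relative entropy of these trials with respect to trials of mean $\theta$ is at most
$$\frac{n(\theta-\theta')^2}{\theta(1-\theta)}\le\frac{8\zeta^2}\mu\le\frac\ell4 .$$
Apply the data-processing inequality to the event that the sum is at most $\mu-\zeta$. It gives $\ell/4\ge\frac12\ln(1/\eta)-\ln2$, so $\eta\ge1/(4\sqrt k)$.

The margins $Y_m=B_m-d_m(t)$ are nonnegative and sum to $MB$. Among the $k$ given gateways, let $\mathcal G$ consist of the $\lceil k/2\rceil$ with the smallest margins. Each of them has $Y_m\le2MB/k\le\zeta/2$.

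By causality, $\mathcal G$ is independent of the states in the window. The events $\{\xi_m<\zeta\}$ are increasing in disjoint sets of NA indicators. Conditioning on the past therefore gives
$$\Pr\big(\xi_m<\zeta\text{ for all }m\in\mathcal G\big)\le(1-\eta)^{k/2}\le e^{-\sqrt k/8}\le\frac12 .$$
On the complementary event, some $m\in\mathcal G$ has $\xi_m\ge\zeta$. Then (12) and $d_m(t+n)\le B_m$ imply $R\ge\xi_m-Y_m\ge\zeta/2$. Hence $\mathbb ER\ge\zeta/4$, and (13) gives
$$\frac{\mathbb ER}n\ge\frac{\theta\ell}{136\,\zeta}\ge\frac\theta{544}\min\Big\{1,\frac{k\ell}{MB}\Big\}.$$
This proves the lemma. ∎

We now combine the lemmas. Since $\gamma\ln(2/\gamma)\le2/e<1$, we have $\kappa\le2+\gamma\ln J$.

If $\ln J<64$, then $\kappa\le34$, and Lemma 4 proves the theorem with uniform rates.

Suppose $\ln J\ge64$. Apply Lemma 5 to the paired law, with $\theta=1/2$ and $k=2(J-1)\ge J$. It gives
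$$\rho\ge\frac1{1088}\min\Big\{1,\frac{\gamma\ln J}B\Big\}.$$
Also,
$$\min\Big\{1,\frac\kappa B\Big\}\le\frac2B+\min\Big\{1,\frac{\gamma\ln J}B\Big\}.$$
Choosing the uniform law when the first term on the right is larger, and the paired law otherwise, proves the bound.

Finally, suppose in addition that $B\ge\ln M$. Lemma 5 for the uniform law, with $k=M$ and $\theta=\gamma$, gives $\rho\ge\gamma\ln M/(544B)$. Together with Lemma 4, this proves the bound with uniform rates. ∎

## References

[1] X. Deng, J. Li, C. Ma, K. Wei, L. Shi, M. Ding, and W. Chen, "Low-latency federated learning with DNN partition in distributed industrial IoT networks," *IEEE J. Sel. Areas Commun.*; arXiv:2210.14700.

[2] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[3] M. J. Neely, "A simple convergence time analysis of drift-plus-penalty for stochastic optimization and convex programs," arXiv:1412.0791.

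[4] L. Huang and M. J. Neely, "Delay reduction via Lagrange multipliers in stochastic network optimization," arXiv:0904.3795.

[5] S. Supittayapornpong and M. J. Neely, "Achieving utility-delay-reliability tradeoff in stochastic network optimization with finite buffers," arXiv:1501.03457.

[6] F. Li, J. Liu, and B. Ji, "Combinatorial sleeping bandits with fairness constraints," in *Proc. IEEE INFOCOM*, 2019.

[7] T. Huang, W. Lin, W. Wu, L. He, K. Li, and A. Y. Zomaya, "An efficiency-boosting client selection scheme for federated learning with fairness guarantee," *IEEE Trans. Parallel Distrib. Syst.*, 2021.

[8] K. Yu, J. Lee, and D. Lee, "Constrained online convex optimization without Slater's condition," arXiv:2606.31480.

[9] R. Tijdeman, "The chairman assignment problem," *Discrete Math.*, 1980.

[10] S. K. Baruah, N. K. Cohen, C. G. Plaxton, and D. A. Varvel, "Proportionate progress: A notion of fairness in resource allocation," *Algorithmica*, 1996.

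[11] V. Patil, G. Ghalme, V. Nair, and Y. Narahari, "Achieving fairness in the stochastic multi-armed bandit problem," arXiv:1907.10516.

[12] E. F. Chiefari, F. E. Stradi, and A. Marchesi, "Online resource allocation with replenishable budgets," arXiv:2609.35384.

[13] R. Dwivedi, O. N. Feldheim, O. Gurel-Gurevich, and A. Ramdas, "The power of online thinning in reducing discrepancy," *Probab. Theory Related Fields*, 2019.

[14] G. Smirnov and R. Vershynin, "Thinning to improve two-sample discrepancy," arXiv:2506.20932.

[15] J. Spencer, "Balancing games," *J. Combin. Theory Ser. B*, 1977.

[16] M. J. Neely, "Optimal energy and delay tradeoffs for multiuser wireless downlinks," *IEEE Trans. Inf. Theory*, 2007.

[17] S. Agrawal and N. R. Devanur, "Fast algorithms for online stochastic convex programming," in *Proc. ACM-SIAM SODA*, 2015.

[18] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Ann. Statist.*, 1983.

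[19] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003, ch. 41.
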